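\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\oo}{\mathfrak{o}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{result}{Result}
\newtheorem{proposition}{Proposition}
\newenvironment{remarks}{\par\vspace{1ex}\noindent\textbf{Remarks.}\begin{itemize}\setlength\itemsep{0pt}}{\end{itemize}}

\title{Spectral boundaries of sums of two regular free operators:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Starting from a replica computation, Bousseyroux and Potters obtained two equations for the spectral boundaries of $\mathbf A+\mathbf B$, with $\mathbf A$ deterministic and $\mathbf B$ rotationally invariant. We give a short rigorous proof for the Brown measure of the large-$N$ limit, a sum of two bounded, non-scalar, $*$-free operators that need not be normal. We assume that both operators are regular, meaning that the reciprocal $L^2$ norm of the resolvent is continuous, and we show by example that the equations can fail otherwise. The equations then hold at every boundary point, with finitely many possible exceptions that require both operators to have eigenvalues. A commutator of rank two yields one exact scalar identity, symmetric in the two operators, and both equations are limits of it. We also prove the required link between the support and the Hermitized resolvent, which the original derivation takes for granted.
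\end{abstract}

The eigenvalue density of a non-Hermitian sum $\mathbf A+\mathbf B$ is seldom explicit, but its edges often are. The usual tool is an addition law for $2\times2$ Green's functions \cite{FZ,JNPZ,JN}. Bousseyroux and Potters \cite[Result~1]{BP} used it to argue that, when $\mathbf A$ is deterministic and the law of $\mathbf B$ is invariant under unitary conjugation, every edge solves one of two scalar equations. They start from a relation obtained by replicas in \cite{BP1} and continue it across the branches of two transforms $\cR_1$ and $\cR_2$. They then expand it near an edge, and treat the case where $\cR_1$ diverges by replacing $\mathbf A$ with a shifted Ginibre matrix.

Rigorous work concerns the \emph{Brown measure} \cite{Brown,HS} of the limiting operator. It has been described (i) for circular and elliptic deformations \cite{BL,Zhong,BYZ,EJ}; (ii) for bi-invariant deformations \cite{HL,BL,BZ}; and (iii) for certain sums of a Hermitian and an anti-Hermitian element \cite{Zhou,LNSZ}. For two arbitrary summands, the closest work is that of Lehner \cite{Lehner}. His Proposition~4.3 contains the first boundary equation, in symmetric form, as a \emph{sufficient} condition for a point to lie in the spectrum. The claim of \cite{BP} goes in the opposite direction, and includes the boundaries of holes. Related criteria for Hermitian sums are given in \cite{BBH}.

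Here we deduce that claim from a single identity, equation~\eqref{key} below, which holds exactly at positive regularization. No branch has to be continued, and the second boundary equation follows by exchanging the two summands. At zero regularization, outside the spectrum, the identity already appears in \cite[Theorem~3.3]{Lehner}. It expresses the subordination of Voiculescu and Biane \cite{Biane,Voi00}, which was applied to Brown measures in \cite{BSS}. We prove the subordination we need in a few lines, using the splitting of the free product space found in \cite{Len,Liu} and a finite-rank commutator of the kind familiar from free groups \cite{PV}.

We use the following setting. If $\mathbf A$ and $\mathbf B$ are bounded in norm and have non-random limiting $*$-moments, they converge jointly to $*$-free operators $a$ and $b$ \cite{Voi91}. These generate a von Neumann algebra $\cM$ with a faithful normal tracial state $\tau$. Put $m=a+b$. For $c\in\cM$, $z\in\C$, $\eps>0$ and $d=z-c$, define
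\begin{equation}
h_c(z,\eps)=\tau\bigl[(d^*d+\eps^2)^{-1}\bigr],\qquad
\g_c(z,\eps)=\tau\bigl[(d^*d+\eps^2)^{-1}d^*\bigr],
\end{equation}
and $\Var(c)=\tau(cc^*)-|\tau(c)|^2$. As $\eps\downarrow0$, $h_c(z,\eps)$ increases to a limit $h_c(z)\in(0,\infty]$. When this limit is finite, $z-c$ has an inverse in $L^2(\cM)$, whose trace we call $\g_c(z)$. We say that $c$ is \emph{regular} if $1/h_c$ is continuous on $\C$.

The Brown measure $\rho$ of $m$ is the weak limit, as $\eps\downarrow0$, of the densities
\begin{equation}\label{rho}
\rho_\eps(z)=\frac1\pi\,\partial_{\bar z}\g_m(z,\eps)
=\frac{\eps^2}{\pi}\,\tau\bigl[(d^*d+\eps^2)^{-1}(dd^*+\eps^2)^{-1}\bigr],\qquad d=z-m;
\end{equation}
see \cite{HS,BSS}. An \emph{edge} is a point of $\partial\supp\rho$. Thus $N\to\infty$ is taken before $\eps\to0$, as in the computations of \cite{BP}. That the empirical eigenvalue distribution converges to this measure is presupposed there, and we do not prove it.

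Finally, a \emph{determination} of the transforms of $b$ at $(0,\beta)$, for $\beta\neq0$, is given by a point $y$ with $h_b(y)<\infty$ and $\g_b(y)=\beta$, through
\begin{equation}\label{R}
\partial_\alpha\cR_{1,b}(0,\beta)=\frac1{|\beta|^2}-\frac1{h_b(y)},\qquad
\cR_{2,b}(0,\beta)=y-\frac1\beta .
\end{equation}
At $\beta=0$ we use the limits as $y\to\infty$, namely $\partial_\alpha\cR_{1,b}(0,0)=\Var(b)$ and $\cR_{2,b}(0,0)=\tau(b)$. Section~\ref{models} relates these formulas to the conventions of \cite{BP,BP1}.

\section{Main results}

Let $k_c(x)$ be the trace of the projection onto $\ker(x-c)$, and set
\begin{equation}
\cE=\{x+y:\ k_a(x)+k_b(y)\ge1\}.
\end{equation}
The weights $k_c(x)$ sum to at most $1$, and each is less than $1$ if $c$ is not a scalar. For non-scalar $a$ and $b$, the set $\cE$ is therefore finite, and it is empty unless both have eigenvalues. The following result is proved in Appendix~\ref{first}.

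\begin{result}\label{main}
Let $a$ and $b$ be bounded, $*$-free, non-scalar and regular. Every edge $z\notin\cE$ of the Brown measure of $a+b$ is of one of two types.
\begin{itemize}
\item \textbf{Boundary of type 1:} there are a point $x$ with $h_a(x)<\infty$ and a determination such that
\begin{equation}\label{type1}
\partial_\alpha\cR_{1,b}(0,\g_a(x))=\frac1{h_a(x)},\qquad z=x+\cR_{2,b}(0,\g_a(x)).
\end{equation}
\item \textbf{Boundary of type 2:}
\begin{equation}\label{type2}
\tau(aa^*)-|\tau(a)|^2=\frac1{h_b(z-\tau(a))},
\end{equation}
and moreover $\g_b(z-\tau(a))=0$.
\end{itemize}
\end{result}

\begin{remarks}
\item As in \cite{BP}, these are necessary conditions. A solution need not be an edge.

\item Regularity is not stated in \cite{BP}, but it is used there in passing to the limit in $h_{\mathbf A}$ and in the transforms of $\mathbf B$. Without it the statement is false (Proposition~\ref{counter}). We use it only at the one or two points $x,y$ that the proof attaches to $z$. Since $h_c$ is lower semicontinuous, $c$ is regular whenever $h_c=\infty$ on its spectrum. This covers normal elements with finite spectrum and the limits of Ginibre, Haar unitary, Wishart and two-ring matrices.

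\item Suppose that $\rho$ has no atom, as is assumed in \cite{BP}. Then no edge is isolated, since an isolated edge would be an isolated point of the support. Hence \emph{every} edge, even one in $\cE$, lies in the closure of the two families of curves.

\item Scalar summands are trivial. In that case $m$ is a translate of a regular element, so $1/h_m=0$ on $\supp\rho$ by Result~\ref{support}(i). This is \eqref{type2} if $a$ is scalar. If $b$ is scalar, it is \eqref{type1} with $\cR_1=0$ and $\cR_2=b$.
\end{remarks}

The derivation in \cite{BP} also takes as given that $\lim_{\eps\to0}\eps h_m(z,\eps)$ is nonzero exactly where the density is nonzero; see \cite{JN,Zhou} for this heuristic. We need only the following consequence of it, which we prove in Appendix~\ref{second}.

\begin{result}\label{support}
Let $a$ and $b$ be bounded and $*$-free, and let $\rho$ be the Brown measure of $m=a+b$.
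\begin{itemize}
\item[(i)] The function $h_m$ is unbounded near every point of $\supp\rho$.
\item[(ii)] If $a$ and $b$ are non-scalar, then $\liminf_{\eps\to0}\eps h_m(z,\eps)=0$ for Lebesgue-almost every $z\notin\supp\rho$.
\end{itemize}
\end{result}

\begin{remarks}
\item Part (i) is known and does not involve freeness; see \cite{BYZ,EJ}. Part (ii) is a positivity statement for the density. Results of this kind are known for circular deformations \cite{Zhong,BYZ,AK} and for polynomials in semicircular elements \cite{CKMYZ}. We know of no earlier proof for general free sums.
\item Appendix~\ref{first} replaces both the argument of \cite{BP} and its replica input. A reader who grants the same premise as \cite{BP} can omit Appendix~\ref{second}.
\end{remarks}

Section~\ref{models} discusses the transforms and Section~\ref{examples} gives two examples. The appendices use neither.

\section{Model random matrix ensembles}\label{models}

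We use the customary definition of the transforms by inversion of the Green's function \cite[Eqs.~(35)--(36)]{BP1}. At the point $\alpha=it\,h_b(y,t)$, $\beta=\g_b(y,t)$, it reads
\begin{equation}
\cR_{1,b}(\alpha,\beta)=-it+\frac{\alpha}{|\beta|^2-\alpha^2},\qquad
\cR_{2,b}(\alpha,\beta)=y-\frac{\bar\beta}{|\beta|^2-\alpha^2}.
\end{equation}
The branches correspond to the different preimages $(y,t)$. Dividing the first formula by $\alpha$ and letting $t\to0$ gives \eqref{R}, in agreement with \cite[Result~4]{BP1}. In \cite{BP,BP1} the transforms are introduced through a spherical integral, which is identified with these formulas by replicas. We neither use nor prove that representation.

For the Ginibre ensemble of variance $\sigma^2$, the limit $b$ is circular and $h_b$ is finite exactly for $|y|>\sigma$. There $\g_b(y)=1/y$ and $1/h_b(y)=|y|^2-\sigma^2$. The only determination is thus $(\partial_\alpha\cR_1,\cR_2)=(\sigma^2,0)$.

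For the two-ring ensemble of \cite{BP}, the limit $b$ is normal, with mass $1/2$ spread uniformly on each of two circles of radii $0<r_1<r_2$. Then
\begin{equation}\label{hrings}
h_b(y)=\frac1{2\bigl||y|^2-r_1^2\bigr|}+\frac1{2\bigl||y|^2-r_2^2\bigr|},
\end{equation}
and \eqref{R} gives Table~\ref{tab}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{|c|c|c|c|}
\hline
region & $\g_b(y)$ & $\partial_\alpha\cR_{1,b}(0,\beta)$ & $\cR_{2,b}(0,\beta)$\\
\hline
$|y|>r_2$ & $1/y$ & $\dfrac{r^2-r_1^2r_2^2|\beta|^2}{1-r^2|\beta|^2}$ & $0$\\
\hline
$r_1<|y|<r_2$ & $1/(2y)$ & $\dfrac{(4|\beta|^2r_1^2-1)(4|\beta|^2r_2^2-1)}{8|\beta|^4(r_2^2-r_1^2)}+\dfrac1{|\beta|^2}$ & $-\dfrac1{2\beta}$\\
\hline
$|y|<r_1$ & $0$ & none & none\\
\hline
\end{tabular}
\caption{All determinations for the two-ring ensemble, with $r^2=(r_1^2+r_2^2)/2$.}
\label{tab}
\end{table}

\section{Examples}\label{examples}

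\subsection{Two rings and a triangle}

\begin{proposition}
Let $b$ be the two-ring element. Let $a$ be normal, $*$-free from $b$, and uniformly distributed on the cube roots of unity. Every edge of $a+b$ is of type~1 for a determination in Table~\ref{tab}, or satisfies
\begin{equation}
2|z|^2=r_1^2+r_2^2-1-\sqrt{(r_2^2-r_1^2)^2+1}.
\end{equation}
\end{proposition}

\begin{remarks}
\item For the Brown measure, this is the completeness statement conjectured in \cite[Section~3.5]{BP}, with one correction: the second determination printed there ends with $-1$, where we find $+1/|\beta|^2$.
\end{remarks}

\begin{proof}
Both elements are regular and $\cE$ is empty, so Result~\ref{main} applies to every edge. At an edge of type~2 we have $\g_b(z)=0$, which forces $|z|<r_1$, and $h_b(z)=1$. It remains to solve this equation using \eqref{hrings}.
\end{proof}

\subsection{An edge of neither type}

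\begin{proposition}\label{counter}
Let $a$ be normal with density $\frac3\pi(1-|\lambda|^2)^2$ on the unit disk, and let $b$ be a $*$-free circular element of variance $1/2$. The edges of $a+b$ form the unit circle, and none of them satisfies \eqref{type1} or \eqref{type2}. The same holds with $a$ and $b$ exchanged.
\end{proposition}

\begin{proof}
Averaging over angles gives
\[
h_a(x)=\int_0^1\frac{3(1-u)^2}{\bigl||x|^2-u\bigr|}\,du,
\]
which is infinite for $|x|<1$ and at most $3/2$ for $|x|\ge1$. By \cite[Theorem~7.10]{BYZ}, adding a free circular element of variance $\sigma^2$ to $a$ gives a Brown measure supported in the closure of $\{h_a>\sigma^{-2}\}$, with positive density on that set. So $\supp\rho$ is the closed unit disk.

Equation~\eqref{type1} would require $h_a(x)=2$, which never happens. On the unit circle, \eqref{type2} would read $1/4=1/2$. After exchanging $a$ and $b$, both equations require the function $h$ of the normal element to take the value $2$.
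\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AK} J.~Alt and T.~Kr\"uger. Brown measures of deformed $L^\infty$-valued circular elements. arXiv:2409.15405.
\bibitem{BBH} S.~Belinschi, H.~Bercovici and C.-W.~Ho. On the support of free convolutions. arXiv:2408.06573.
\bibitem{BSS} S.~Belinschi, P.~\'Sniady and R.~Speicher. Eigenvalues of non-Hermitian random matrices and Brown measure of non-normal operators: Hermitian reduction and linearization method. \emph{Linear Algebra Appl.} 537 (2018), 48--83.
\bibitem{BYZ} S.~Belinschi, Z.~Yin and P.~Zhong. The Brown measure of a sum of two free random variables, one of which is triangular elliptic. arXiv:2209.11823.
\bibitem{BZ} H.~Bercovici and P.~Zhong. The Brown measure of a sum of two free random variables, one of which is R-diagonal. arXiv:2209.12379.
\bibitem{Biane} P.~Biane. Processes with free increments. \emph{Math. Z.} 227 (1998), 143--174.
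\bibitem{BL} P.~Biane and F.~Lehner. Computation of some examples of Brown's spectral measure in free probability. \emph{Colloq. Math.} 90 (2001), 181--211.
\bibitem{BP1} P.~Bousseyroux and M.~Potters. R-transforms for non-Hermitian matrices: a spherical integral approach. arXiv:2601.09360.
\bibitem{BP} P.~Bousseyroux and M.~Potters. Spectral boundaries of deterministic matrices deformed by rotationally invariant random non-Hermitian ensembles. arXiv:2602.16878.
\bibitem{Brown} L.~G.~Brown. Lidskii's theorem in the type II case. In \emph{Geometric methods in operator algebras (Kyoto, 1983)}, Longman, 1986, 1--35.
\bibitem{CKMYZ} B.~Collins, Y.~Kitagawa, A.~Miyagawa, W.~Yuan and P.~Zhong. Brown measures and spectral convergence for arbitrary GUE polynomials. arXiv:2611.12785.
\bibitem{EJ} L.~Erd\H{o}s and H.~C.~Ji. Density of Brown measure of free circular Brownian motion. arXiv:2307.08626.
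\bibitem{FZ} J.~Feinberg and A.~Zee. Non-Gaussian non-Hermitian random matrix theory: phase transition and addition formalism. \emph{Nucl. Phys. B} 501 (1997), 643--669.
\bibitem{HL} U.~Haagerup and F.~Larsen. Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras. \emph{J. Funct. Anal.} 176 (2000), 331--367.
\bibitem{HS} U.~Haagerup and H.~Schultz. Brown measures of unbounded operators affiliated with a finite von Neumann algebra. \emph{Math. Scand.} 100 (2007), 209--263.
\bibitem{JNPZ} R.~A.~Janik, M.~A.~Nowak, G.~Papp and I.~Zahed. Non-Hermitian random matrix models. \emph{Nucl. Phys. B} 501 (1997), 603--642.
\bibitem{JN} A.~Jarosz and M.~A.~Nowak. Random Hermitian versus random non-Hermitian operators---unexpected links. \emph{J. Phys. A} 39 (2006), 10107.
\bibitem{Lehner} F.~Lehner. On the computation of spectra in free probability. \emph{J. Funct. Anal.} 183 (2001), 451--471. Numbering as in arXiv:math/0008084.
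\bibitem{LNSZ} F.~Lehner, A.~Nica, K.~Szpojankowski and P.~Zhong. On the Brown measure of $x+iy$, with $x,y$ selfadjoint and $y$ free Poisson. arXiv:2512.23528.
\bibitem{Len} R.~Lenczewski. Decompositions of the free additive convolution. arXiv:math/0608236.
\bibitem{Liu} W.~Liu. Relations between convolutions and transforms in operator-valued free probability. arXiv:1809.05789.
\bibitem{PV} M.~Pimsner and D.~Voiculescu. $K$-groups of reduced crossed products by free groups. \emph{J. Operator Theory} 8 (1982), 131--156.
\bibitem{Voi91} D.~Voiculescu. Limit laws for random matrices and free products. \emph{Invent. Math.} 104 (1991), 201--220.
\bibitem{Voi00} D.~Voiculescu. The coalgebra of the free difference quotient and free probability. \emph{Int. Math. Res. Not.} (2000), no.~2, 79--106.
\bibitem{Zhong} P.~Zhong. Brown measure of the sum of an elliptic operator and a free random variable in a finite von Neumann algebra. arXiv:2108.09844.
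\bibitem{Zhou} M.~S.~Zhou. Quaternionic Green's function and the Brown measure of atomic operators. arXiv:2411.17166.
\end{thebibliography}

\appendix
\section{APPENDICES}

\subsection{Proof of the first result}\label{first}

Let $E:M_2(\cM)\to M_2(\C)$ apply $\tau$ to each entry, and let $\|\cdot\|_2$ be the $L^2$ norm for the trace $\frac12\Tr E$. For $z\in\C$, real $\eps$ and $c\in\cM$, write
\[
q=[z,\eps]=\begin{pmatrix}\eps&\bar z\\ z&-\eps\end{pmatrix},\qquad
|q|^2=|z|^2+\eps^2,\qquad
\hat c=\begin{pmatrix}0&c^*\\ c&0\end{pmatrix}.
\]
Note that $q^2=|q|^2$. If $\eps\ne0$ and $d=z-c$, then
\begin{equation}\label{S}
S_c(q):=(q-\hat c)^{-1}=
\begin{pmatrix}\eps(d^*d+\eps^2)^{-1}&(d^*d+\eps^2)^{-1}d^*\\ d(d^*d+\eps^2)^{-1}&-\eps(dd^*+\eps^2)^{-1}\end{pmatrix}.
\end{equation}
Writing $h_c(q)$ for $h_c(z,\eps)$, and similarly for $\g_c$, we get
\[
G_c(q):=E\,S_c(q)=\bigl[\,\overline{\g_c(q)},\ \eps h_c(q)\bigr],\qquad E\bigl[S_c(q)^2\bigr]=h_c(q).
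\]

\paragraph{The exact identity.}
Fix $q=[z,\eps]$ with $\eps>0$. Put $S=S_m(q)$, $G=G_m(q)$ and $\oo=\eps h_m(q)>0$, so that $G$ is invertible. Define
\[
q_a=q-E(\hat bS)G^{-1},\qquad q_b=q-E(\hat aS)G^{-1}.
\]
We claim that $q_a=[x,s]$ and $q_b=[y,t]$ with $s,t>0$, and that
\begin{equation}\label{sub}
G_a(q_a)=G_b(q_b)=G,\qquad q_a+q_b=q+G^{-1}.
\end{equation}
The last relation is just $E(\hat mS)=qG-1$.

By freeness, $L^2(\cM)=\C1\oplus H_a\oplus H_b$. Here $H_a$ (resp.\ $H_b$) is the closed span of the alternating products of centered elements of $W^*(a)$ and $W^*(b)$ whose \emph{last} factor lies in $W^*(a)$ (resp.\ $W^*(b)$). Let $\Pi$ be the projection onto $H_b$. Left multiplication by $a$ and $a^*$ preserves $H_b$, so it commutes with $\Pi$. Likewise $b$ and $b^*$ preserve $H_a$ and its complement $\C1\oplus H_b$, on which $\Pi\xi=\xi-\tau(\xi)$. Checking on each of these two subspaces, we find
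\[
c\,\Pi\xi-\Pi(c\xi)=\tau(c\xi)-c\,\tau(\xi),\qquad c\in\{b,b^*\}.
\]
Apply $\Pi$ to each entry of $(q-\hat m)S=1$. This gives $(q-\hat m)\Pi S=\hat bG-E(\hat bS)$, that is,
\[
G+\Pi S=S\,(q_a-\hat a)\,G.
\]
The conditional expectation $E_a$ onto $W^*(a)$ vanishes on $H_b$. Hence $Y=E_aS$ satisfies $Y(q_a-\hat a)=1$. In a finite algebra, this means $Y=(q_a-\hat a)^{-1}$.

It remains to check the form of $q_a$. It is Hermitian because $Y$ is. Call its diagonal entries $s,-s'$ and its lower left entry $x$, and put $\gamma=\tau(Y_{12}(x-a))$. The traces of the diagonal entries of $Y(q_a-\hat a)=1$ are $s\oo+\gamma=1$ and $s'\oo+\bar\gamma=1$, so $s=s'$. We have $s\neq0$, since otherwise $Y$ would be off-diagonal. Then \eqref{S} gives $\oo=s\,h_a(q_a)$, so $s>0$. The same argument applies to $q_b$, which proves the claim.

The upper left entries of \eqref{sub} say that
\begin{equation}\label{diag}
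\oo=s\,h_a(q_a)=t\,h_b(q_b)=\eps\,h_m(q),\qquad s+t=\eps+\oo/|G|^2 .
\end{equation}
Dividing the last equation by $\oo$, we obtain
\begin{equation}\label{key}
\boxed{\ \frac1{h_a(q_a)}+\frac1{h_b(q_b)}=\frac1{|G|^2}+\frac1{h_m(q)}.\ }
\end{equation}

\paragraph{Three elementary limits.}
Below, $p=[x',s']$ with $s'>0$.

\smallskip\noindent
(L1) \emph{As $|p|\to\infty$, we have $G_c(p)\to0$, $\ p-G_c(p)^{-1}\to[\tau(c),0]$ and $|G_c(p)|^{-2}-1/h_c(p)\to\Var(c)$.}

Indeed, $S_c=p^{-1}+p^{-1}\hat c\,p^{-1}+O(|p|^{-3})$. This gives the first two limits and $h_c\sim|G_c|^2\sim|p|^{-2}$. Since $p/|p|$ is unitary, it also gives $|p|^4(h_c-|G_c|^2)=|p|^4\|S_c-G_c\|_2^2\to\Var(c)$.

\smallskip\noindent
(L2) \emph{If $p\to[x,0]$ and $1/h_c$ is continuous at $x$, then $h_c(p)\to h_c(x)$. If this limit is finite, then $\g_c(p)\to\g_c(x)$.}

For $s'\le\delta$ we have $h_c(x',\delta)\le h_c(p)\le h_c(x')$. Letting $p\to[x,0]$ and then $\delta\to0$ proves the first statement. If the limit is finite, $S_c(p)$ is bounded in $L^2$, and each of its weak limit points is the inverse of $[x,0]-\hat c$.

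\smallskip\noindent
(L3) \emph{If $z\notin\cE$, then $G=G_m(q)$ stays bounded as $q\to[z,0]$.}

Suppose that $|G|\to\infty$. By (L1) and \eqref{sub}, along a subsequence $q_a\to[x,0]$ and $q_b\to[y,0]$ with $x+y=z$. Since $h_a(q_a)\ge|G|^2\to\infty$, any weak limit $Z$ of the unit vectors $S_a(q_a)/\sqrt{h_a(q_a)}$ is annihilated by $[x,0]-\hat a$. The kernels of $x-a$ and of its adjoint both have trace $k_a(x)$, so $|\tau(Z_{ij})|^2\le k_a(x)\,\tau(Z_{ij}^*Z_{ij})$ by Cauchy--Schwarz. Thus $\limsup|G|^2/h_a(q_a)\le k_a(x)$, and similarly for $b$. Multiplying \eqref{key} by $|G|^2$ now gives $k_a(x)+k_b(y)\ge1$, so $z\in\cE$.

\paragraph{Approaching an edge.}
Let $z\notin\cE$ be an edge. There is a sequence $q\to[z,0]$ along which
\begin{equation}\label{seq}
h_m(q)\to\infty,\qquad \oo\to0 .
\end{equation}
Indeed, for each $n$, Result~\ref{support} provides $z',z''$ within $1/n$ of $z$ and $\eps<n^{-2}$ such that $\eps h_m(z',\eps)<1/n$ and $h_m(z'',\eps)>n$. If $h_m(z',\eps)\ge n$, take $q=[z',\eps]$. Otherwise take a point of the segment from $z'$ to $z''$ at which $h_m(\cdot,\eps)=n$. After passing to a subsequence, one of the following cases occurs.

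\paragraph{First case: $q_a$ and $q_b$ converge.}
Since $\oo\ge s/\|q_a-\hat a\|^2$, we have $s\to0$, and likewise $t\to0$. Call the limits $[x,0]$ and $[y,0]$, and put $w=x+y-z$. Then $G^{-1}\to[w,0]$, and $w\ne0$ by (L3). By \eqref{key}, \eqref{seq} and (L2),
\begin{equation}\label{sym}
\frac1{h_a(x)}+\frac1{h_b(y)}=|w|^2 .
\end{equation}
If $h_a(x)$ were infinite, (L2) would give $h_b(y)=|w|^{-2}=|\g_b(y)|^2$. Then $(y-b)^{-1}$ would have zero variance, and $b$ would be a scalar. So $h_a(x)$ is finite, and by symmetry so is $h_b(y)$. Now (L2) gives $\g_a(x)=\g_b(y)=1/w$. For the determination given by $y$, equation \eqref{sym} and the relation $z=x+(y-w)$ are exactly \eqref{type1}.

\paragraph{Second case: $q_a$ or $q_b$ tends to infinity.}
If $|q_b|\to\infty$, then (L1), \eqref{sub} and \eqref{key} give
\[
G\to0,\qquad q_a\to[z-\tau(b),0],\qquad 1/h_a(q_a)\to\Var(b)>0 .
\]
By (L2), the point $x=z-\tau(b)$ satisfies $1/h_a(x)=\Var(b)$ and $\g_a(x)=0$. This is \eqref{type1} at $\beta=0$. If $|q_a|\to\infty$, the same statement with $a$ and $b$ exchanged says that $z$ is of type~2. \qed

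\subsection{Proof of the second result}\label{second}

For (i), apply Cauchy--Schwarz to \eqref{rho} to get
\[
\pi\rho_\eps(z)\le\eps^2\tau\bigl[(d^*d+\eps^2)^{-2}\bigr]\le h_m(z).
\]
Where $h_m(z)<\infty$, the middle term tends to $0$ by dominated convergence. By dominated convergence again, $\rho$ vanishes on every open set where $h_m$ is bounded.

For (ii), we bound $\rho_\eps$ from below by two nonnegative forms, and then show that their vanishing determines $z$. From Appendix~\ref{first} we use only the exact identity, (L1) and (L3). These depend neither on Result~\ref{support} nor on regularity.

\paragraph{A lower bound for the density.}
Fix $q=[z,\eps]$, and write $S_a=S_a(q_a)$, $S_b=S_b(q_b)$, $w=x+y-z$ and $u=s-\eps$. Thus $G^{-1}=[w,u+t]$. By \eqref{diag}, the positive scalars $v_a=E[(S_a-G)^2]$ and $v_b=E[(S_b-G)^2]$ are
\begin{equation}\label{v}
v_a=|G|^2\,\frac{t-\eps}{s},\qquad v_b=|G|^2\,\frac{s-\eps}{t}.
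\end{equation}
In particular $u>0$ and $v_av_b<|G|^4$.

Let $e_{ij}$ be the matrix units and $e=e_{12}=\partial_{\bar z}q$. For self-adjoint $K\in M_2(\cM)$ and $r>0$, define Hermitian forms on the three-dimensional space of traceless complex $2\times2$ matrices by
\[
B_K(X,Y)=-\Tr E[X^*KYK],\qquad
V^r_K(X,Y)=\Tr E\bigl[X^*(e_{22}/r+K)\,Y\,(e_{11}/r-K)\bigr].
\]
We write $B_K(X)$ for $B_K(X,X)$, and similarly for $V$. The difference $V_K^r-B_K$ depends on $K$ only through $EK$, and it vanishes when one argument is $e$. With $d=x-a$, formula \eqref{S} shows that
\begin{equation}\label{proj}
e_{22}+sS_a=\begin{pmatrix}s\\ d\end{pmatrix}(d^*d+s^2)^{-1}\begin{pmatrix}s&d^*\end{pmatrix},\qquad
e_{11}-sS_a=\begin{pmatrix}-d^*\\ s\end{pmatrix}(dd^*+s^2)^{-1}\begin{pmatrix}-d&s\end{pmatrix}
\end{equation}
are projections. Since $u<s$, it follows that $V^u_{S_a}\ge0$. Similarly $V^t_{S_b}\ge0$. Finally, put $TY=UYU'$, where
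\[
U=1+\frac{G^{-1}e_{22}}t=\frac1t\begin{pmatrix}t&\bar w\\0&-u\end{pmatrix},\qquad
U'=1-\frac{e_{11}G^{-1}}t=\frac1t\begin{pmatrix}-u&-\bar w\\0&t\end{pmatrix}.
\]
Then $Te=e$, and $T$ preserves tracelessness because $U'U$ is scalar. We claim that there are traceless $X,Y$ with
\begin{equation}\label{lower}
X+TY=e,\qquad V^u_{S_a}(X)+V^t_{S_b}(Y)\le\pi\rho_\eps(z).
\end{equation}

Consider $Q(X,Y)=B_{S_a}(X)+B_{S_b}(Y)-B_G(X+Y-e)$, and let $Q_0$ be the same expression without $e$. Put $D_a=\partial_{\bar z}q_a$ and $D_b=\partial_{\bar z}q_b$. Differentiating \eqref{sub} gives
\[
-\partial_{\bar z}G=E[S_aD_aS_a]=E[S_bD_bS_b]=G(D_a+D_b-e)G .
\]
So $Q$ is stationary at $(D_a,D_b)$, with value $\Tr(e^*\partial_{\bar z}G)=\pi\rho_\eps(z)$. In other words,
\begin{equation}\label{stat}
Q(D_a+X,D_b+Y)=\pi\rho_\eps(z)+Q_0(X,Y).
\end{equation}
Since $B_{S_a}=B_G+B_{S_a-G}$, and similarly for $b$, Cauchy--Schwarz yields
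\[
Q_0(X,Y)\le v_a\Tr X^*X+v_b\Tr Y^*Y+2\re\Tr(X^*GYG).
\]
On the three-dimensional subspace $\mathcal N=\{Y=-GXG/v_b\}$, the right side equals $(v_a-|G|^4/v_b)\Tr X^*X$. Hence $Q_0$ is negative definite on $\mathcal N$.

On the other hand, the two expressions for $U$ and $U'$ give
\[
GU=e_{22}/t+G,\quad -U'G=e_{11}/t-G,\quad (e_{22}/u+G)U=G,\quad U'(e_{11}/u-G)=-G.
\]
Therefore $V_G^u(X,TY)=B_G(X,Y)$ and $B_G(X,TY)=V_G^t(X,Y)$. Expanding the square, we get
\[
V_G^u\bigl(X+T(Y-e)\bigr)=B_G(X+Y-e)+(V^u_G-B_G)(X)+(V^t_G-B_G)(Y).
\]
As $ES_a=ES_b=G$, this says that
\begin{equation}\label{QV}
Q(X,Y)=V^u_{S_a}(X)+V^t_{S_b}(Y)-V^u_G(X+TY-e).
\end{equation}
In particular $Q_0\ge0$ on the three-dimensional subspace $\{X+TY=0\}$, which must then be complementary to $\mathcal N$. So $(D_a,D_b)+\mathcal N$ contains a point with $X+TY=e$. At that point, \eqref{stat} and \eqref{QV} give \eqref{lower}.

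\paragraph{The limit $\eps\to0$.}
The nonnegative functions $\rho_\eps$ tend to $0$ in $L^1_{\rm loc}(\C\setminus\supp\rho)$. Along some sequence $\eps\to0$, we therefore have $\rho_\eps(z)\to0$ for almost every $z\notin\supp\rho$. Fix such a point $z\notin\cE$, and suppose that $\oo$ stays bounded below along a subsequence. It suffices to show that this can happen for at most one $z$.

By (L3), $G$ is bounded. Since $|G|\ge\oo$, (L1) shows that $q_a$ and $q_b$ are bounded, and we may assume that they converge. We have
\[
\|q_b-\hat b\|\sqrt{v_b}\ \ge\ \|1-(q_b-\hat b)G\|_2\ \ge\ \|(\hat b-E\hat b)G\|_2=|G|\sqrt{\Var(b)} .
\]
By \eqref{v}, $s/t$ is thus bounded below, and by symmetry so is $t/s$. Also $s+t\ge\oo/|G|^2$ is bounded below. Hence $s$ and $t$ have positive limits, and $S_a$, $S_b$ and $T$ converge in norm. From now on, all these letters denote the limits, so that $u=s$.

Divide the pair in \eqref{lower} by its norm, which is bounded below, and extract a limit. We obtain a nonzero pair of traceless matrices and a number $\lambda$ with
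\[
X+TY=\lambda e,\qquad V^s_{S_a}(X)=V^t_{S_b}(Y)=0 .
\]
A traceless matrix $X$ is determined by the polynomial
\[
p_X(\zeta)=\begin{pmatrix}1&\zeta\end{pmatrix}X\begin{pmatrix}-\zeta\\1\end{pmatrix},
\]
which has degree at most two. Direct multiplication gives $p_e=1$ and $p_{TY}(\zeta)=p_Y((\bar w-s\zeta)/t)$. The relation $X+TY=\lambda e$ therefore reads
\[
f(\mu):=p_X\Bigl(\frac{\bar x-\mu}{s}\Bigr)=\lambda-p_Y\Bigl(\frac{\bar y-\bar z+\mu}{t}\Bigr).
\]
By \eqref{proj}, the vanishing of the two forms means that $p_X((x-a)^*/s)=0$ and $p_Y((y-b)^*/t)=0$. Thus
\[
f(a^*)=0,\qquad f(\bar z-b^*)=\lambda .
\]
The polynomial $f$ is nonzero, since otherwise $\lambda$, $X$ and $Y$ would all vanish. Its degree is exactly two, since $a$ is not a scalar. So there is $\kappa\in\C$ such that $a^2-\kappa a$ and $b^2-(2z-\kappa)b$ are scalars. As $a$ and $b$ are non-scalar, the first condition determines $\kappa$ and the second determines $2z-\kappa$. This leaves at most one value of $z$. \qed

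\end{document}
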